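# Perturbed utility Markovian equilibrium: a short proof of existence and uniqueness

Claude

*Autonomous unpublished manuscript*

## Short summary

This paper gives a short proof of Yao and Zhang's existence and uniqueness theorem for the perturbed utility Markovian equilibrium (PUME), under their hypotheses. The choice model is finite and undiscounted. It has convex $C^1$ surplus functions with gradients in the simplex, and it satisfies reachability and strict stage negativity. Supply is continuous and coercive on a closed convex cost domain. Then an equilibrium exists, it is interior and clears the market under a boundary condition, and it is unique if supply is strictly monotone. The proof rests on one inequality: the Bellman operator lies above its tangent plane, jointly in costs and values. This shows that the optimal policy is proper, that the optimal value is unique, and that demand is monotone. The value function is never differentiated, and no convex duality theorem is used. Brouwer's theorem is applied once, in the last step.

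Keywords: Bellman equation; comparison principle; Markovian traffic equilibrium; perturbed utility; variational inequality.

## 1 Introduction

In a Markovian traffic equilibrium, travelers choose one link at a time, and link costs adjust to the resulting flows (Akamatsu, 1997; Baillon & Cominetti, 2008). Yao & Zhang (2026a,b) extend this model to choice probabilities that may vanish and to link interactions that may be asymmetric. Their central result is that the resulting equilibrium exists and, for strictly monotone supply, is unique (2026a, Theorem 11).

The work behind that result lies on the demand side, where three obstacles arise. First, travelers might circulate forever, so that flows are undefined. Second, without discounting the Bellman operator need not be a contraction, so its fixed point requires an argument. Third, the equilibrium proof needs demand to be continuous and monotone in costs. Yao & Zhang (2026b) treat these in turn. They develop Fenchel–Young duality and exclude improper policies by contradiction. They then construct the value by Brouwer's theorem. Finally, they prove that the value is convex and continuously differentiable, and identify demand with a gradient.

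We show that one comparison lemma handles all three obstacles. The contributions are as follows.

1. *One lemma for the demand side.* Under the surplus, reachability and negativity assumptions, we compare a Bellman subsolution at one cost vector with a supersolution at another. Monotone demand follows directly, with no prior study of the convexity or smoothness of the value.
2. *A self-contained equilibrium proof.* Adding continuous coercive supply, we prove all three parts of the theorem (Theorem 8 below). No result of Yao and Zhang is used.
3. *Short proofs of the companion results.* Under the demand-side assumptions alone, the same lemma gives the convergence of modified policy iteration and the potential representation of demand.

The ingredients have precedents. The closest is Baillon & Cominetti (2008), who treat random utility choice with separable costs. They use concavity and a strict Bellman inequality to show that the flow equations are invertible, and they construct values by monotone iteration. They too go on to differentiate the value. Summing a drift inequality to prove termination is standard for stochastic shortest paths (Bertsekas & Tsitsiklis, 1991). Tangents to Bellman operators are used by Puterman & Brumelle (1979) for policy iteration and by Akian & Gaubert (2003) for uniqueness of fixed points. The final truncation argument is classical (Hartman & Stampacchia, 1966; Kinderlehrer & Stampacchia, 1980). Our contribution is to take the tangent in costs and values together and to arrange the whole proof around it.

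## 2 Methodology

### The choice model

Let $\mathcal S$ be a finite set of nonterminal states, each with a finite nonempty action set $\mathcal A_s$. Action $a$ at state $s$ incurs the component $c_{\ell(s,a)}$ of a cost vector $c\in\mathbb R^L$. It leads to $s'\in\mathcal S$ with probability $P(s'|s,a)$, and the remaining probability goes to the destination. The load is $q\in\mathbb R_+^{\mathcal S}$. Costs range over a nonempty closed convex set $\Omega\subseteq\mathbb R^L_+$.

This notation covers finitely many demand segments. Take the disjoint union of their state spaces and stack their loads. The transition matrices below are then block diagonal, and the demand (6) is the sum of the segment demands. Vector inequalities, including strict ones, hold in every component.

**Assumption 1 (Surplus).** Each $H_s:\mathbb R^{\mathcal A_s}\to\mathbb R$ is convex and $C^1$, and $\nabla H_s(Q)$ is a probability vector for every $Q$.

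These are conditions (A1) and (A2) of Yao & Zhang (2026a). Their condition (A3) is not needed separately. The Bellman operator is

$$T(c,V)_s=H_s\big(Q_s(c,V)\big),\qquad Q_s(c,V)_a=-c_{\ell(s,a)}+\sum_{s'}P(s'|s,a)V_{s'}. \tag{1}$$

We call $V\in\mathbb R^{\mathcal S}$ a *subsolution* at $c$ if $V\le T(c,V)$, and a *supersolution* if $V\ge T(c,V)$.

A policy $\pi$ assigns to each state a distribution $\pi(\cdot|s)$ on its actions. Define

$$[P_\pi]_{ss'}=\sum_a\pi(a|s)P(s'|s,a),\qquad [B_\pi]_{sl}=\sum_{a:\,\ell(s,a)=l}\pi(a|s),$$

so that $P_\pi$ is substochastic and $\pi(\cdot|s)^\top Q_s(c,V)=(P_\pi V-B_\pi c)_s$. The perturbation is $h_\pi(s)=\sup_Q\{\pi(\cdot|s)^\top Q-H_s(Q)\}$.

**Definition 2 (Policies).** A policy $\pi$ is *proper* if $\rho(P_\pi)<1$, and *admissible* if $h_\pi$ is finite. It is *greedy* at $(c,V)$ if $\pi(\cdot|s)=\nabla H_s(Q_s(c,V))$ for all $s$.

For admissible $\pi$, the definition of $h_\pi$ gives

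$$T_\pi(c,V):=P_\pi V-B_\pi c-h_\pi\;\le\;T(c,V). \tag{2}$$

If $\pi$ is also proper, its value $V_\pi(c)=-(I-P_\pi)^{-1}(B_\pi c+h_\pi)$ is fixed by $T_\pi(c,\cdot)$. It is therefore a subsolution at $c$.

**Assumption 3 (Reachability and strict stage negativity).** Some policy $\pi_0$ is proper and admissible, and $T(c,0)<0$ for every $c\in\Omega$.

This restates Assumptions 4 and 7 of Yao & Zhang (2026a). We work on the set $D=\{c\in\mathbb R^L:T(c,0)<0\}$, which is open and convex and contains $\Omega$.

### Comparison and demand

A convex function lies above its tangent planes. Applied to each $H_s$, this says that if $\pi$ is greedy at $(c,V)$, then for all $(c',V')$,

$$T(c',V')\;\ge\;T(c,V)+P_\pi(V'-V)-B_\pi(c'-c). \tag{3}$$

In particular, $T(c,\cdot)$ preserves order, because $P_\pi\ge0$.

**Lemma 4 (Comparison).** *Suppose Assumption 1 holds. Let $V$ be a subsolution at $c\in D$, and let $\pi$ be greedy at $(c,V)$. Then $\pi$ is proper, and every supersolution $V'$ at any $c'\in\mathbb R^L$ satisfies*

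$$V'-V\;\ge\;-(I-P_\pi)^{-1}B_\pi(c'-c). \tag{4}$$

*Proof.* Substituting $T(c,V)\ge V$ in (3) gives, for all $(c',V')$,

$$(I-P_\pi)(V'-V)\;\ge\;V'-T(c',V')-B_\pi(c'-c). \tag{5}$$

At $(c',V')=(c,0)$ this reads $(P_\pi-I)V\ge-T(c,0)\ge\varepsilon\mathbf 1$ for some $\varepsilon>0$. Multiply by $P_\pi^j\ge0$ and sum:

$$\varepsilon\sum_{j=0}^{n-1}P_\pi^j\mathbf 1\;\le\;P_\pi^nV-V\;\le\;2\|V\|_\infty\mathbf 1\qquad\text{for all }n.$$

Hence $\sum_jP_\pi^j$ converges. So $\pi$ is proper, and $(I-P_\pi)^{-1}=\sum_jP_\pi^j\ge0$. For a supersolution $V'$, drop the nonnegative term $V'-T(c',V')$ from (5) and multiply by this inverse. ∎

Taking $c'=c$ shows that *at any $c\in D$, every subsolution lies below every supersolution.* In particular, every subsolution is at most $0$.

**Proposition 5 (Value and demand).** *Suppose Assumptions 1 and 3 hold. For each $c\in D$, the operator $T(c,\cdot)$ has exactly one fixed point $V_*(c)$, and the greedy policy $\pi_*$ at $(c,V_*(c))$ is proper. The demand*

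$$x(c)=B_{\pi_*}^\top(I-P_{\pi_*}^\top)^{-1}q \tag{6}$$

*is continuous on $D$, and $\langle x(c)-x(c'),c-c'\rangle\le0$ for all $c,c'\in D$.*

Here $(I-P_{\pi_*}^\top)^{-1}q$ is the flow through each state. Thus (6) is the aggregate demand in equation (3) of Yao & Zhang (2026a).

*Proof.* Iterate $T(c,\cdot)$ from the subsolution $V_{\pi_0}(c)$. By order preservation, the iterates are subsolutions and increase. They are at most $0$, so they converge to a fixed point with

$$V_{\pi_0}(c)\le V_*(c)\le0.$$

A fixed point is both a subsolution and a supersolution. By Lemma 4, it is unique and its greedy policy is proper.

Let $c_n\to c$ in $D$. Since $V_{\pi_0}$ is affine in $c$, the sequence $V_*(c_n)$ is bounded. Every cluster point is a fixed point of $T(c,\cdot)$, so it equals $V_*(c)$. Thus $V_*$ is continuous, and hence so are $\pi_*$ and $x$.

Finally, apply (4) to $V_*(c)$ and $V_*(c')$, and multiply by $q^\top\ge0$:

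$$q^\top V_*(c')-q^\top V_*(c)\;\ge\;-\langle x(c),c'-c\rangle. \tag{7}$$

Exchange $c$ and $c'$ and add the two inequalities to obtain monotonicity. ∎

### The equilibrium theorem

Let $z:\Omega\to\mathbb R^L_+$ be the supply, and write $E=z-x$.

**Definition 6 (PUME).** A point $c^*\in\Omega$ is a *PUME* if

$$\langle E(c^*),c-c^*\rangle\ge0\qquad\text{for all }c\in\Omega. \tag{8}$$

**Assumption 7 (Supply).** The map $z$ is continuous. For some $\hat c\in\Omega$, we have $\langle z(c),c-\hat c\rangle/\|c-\hat c\|\to+\infty$ as $\|c\|\to\infty$ in $\Omega$.

**Theorem 8 (Yao & Zhang, 2026a, Theorem 11).** *Suppose Assumptions 1, 3 and 7 hold.*

(i) *A PUME exists.*

(ii) *If some $\bar c\in\operatorname{int}\Omega$ satisfies $\langle E(c),c-\bar c\rangle>0$ for all $c\in\partial\Omega$, then every PUME $c^*$ is interior and $z(c^*)=x(c^*)$.*

(iii) *If $z$ is strictly monotone on $\Omega$, the PUME is unique.*

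We use Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^L$ into itself has a fixed point.

*Proof.* (i) By monotonicity of demand,

$$\langle E(c),c-\hat c\rangle\;\ge\;\langle z(c),c-\hat c\rangle-\|x(\hat c)\|\,\|c-\hat c\|.$$

By Assumption 7, there is $r>0$ such that the right side is positive for all $c\in\Omega$ with $\|c-\hat c\|\ge r$. Let $K=\{c\in\Omega:\|c-\hat c\|\le r\}$, and let $p$ be the Euclidean projection onto $K$.

The continuous map $c\mapsto p(c-E(c))$ has a fixed point $c^*\in K$. The projection inequality $\langle y-p(y),c-p(y)\rangle\le0$, at $y=c^*-E(c^*)$, gives (8) for all $c\in K$. Taking $c=\hat c$ forces $\|c^*-\hat c\|<r$. Hence, for any $c\in\Omega$, the point $c^*+t(c-c^*)$ lies in $K$ for small $t>0$. Testing with this point gives (8) for $c$.

(ii) Taking $c=\bar c$ in (8) excludes $c^*\in\partial\Omega$. We may therefore take $c=c^*-tE(c^*)$ with small $t>0$, which gives $E(c^*)=0$.

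(iii) Let $c,c'$ be equilibria. Test each against the other in (8) and add:

$$\langle z(c)-z(c'),c-c'\rangle\;\le\;\langle x(c)-x(c'),c-c'\rangle\;\le\;0.$$

Strict monotonicity forces $c=c'$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

### Network loading

Fix $c\in D$ and suppress it from the notation. One step of modified policy iteration of depth $m\ge1$ is $M(V)=T_\pi^mV$, where $\pi$ is greedy at $V$.

**Theorem 9 (Yao & Zhang, 2026a, Theorem 14).** *Suppose Assumptions 1 and 3 hold. Let $V_0$ be the value of a proper admissible policy, and let $V_{n+1}=M(V_n)$.*

(i) *We have $V_0\le V_1\le\dots\le V_*\le0$, and $V_n\to V_*$.*

(ii) *Let $G=P_{\pi_*}$, and fix a vector norm and a compatible matrix norm. For each $\varepsilon>0$ and all $V$ close enough to $V_*$,*

$$\|M(V)-V_*\|\le(\|G^m\|+\varepsilon)\,\|V-V_*\|.$$

*Consequently $\limsup_n\|V_{n+1}-V_*\|/\|V_n-V_*\|\le\|G^m\|$, reading $0/0$ as $0$.*

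*Proof.* Let $\pi$ be greedy at $V$. The concave function in the definition of $h_\pi(s)$ has zero gradient at $Q_s(c,V)$, so it is maximized there. Hence $T_\pi W=TV+P_\pi(W-V)$ for all $W$. Iterating gives the formula of Puterman & Shin (1978):

$$M(V)=V+(I+P_\pi+\dots+P_\pi^{m-1})(TV-V). \tag{9}$$

(i) If $V$ is a subsolution, (9) gives $M(V)\ge TV\ge V$. Moreover,

$$T(M(V))\ge T_\pi^{m+1}V=M(V)+P_\pi^m(TV-V)\ge M(V).$$

So the $V_n$ are increasing subsolutions, and by Lemma 4 they lie below $V_*$. Since $V_n\le TV_n\le V_{n+1}$, their limit is a fixed point and equals $V_*$.

(ii) As $V\to V_*$, we have $P_\pi\to G$ and $TV-V=(G-I)(V-V_*)+o(\|V-V_*\|)$. Substituting in (9) gives $M(V)-V_*=G^m(V-V_*)+o(\|V-V_*\|)$. ∎

## 3 Results and discussion

### What has been simplified

Table 1 compares the two routes to continuous monotone demand. The middle column follows the statements and proof sketches in Sections 3 and 4.1 of Yao & Zhang (2026b). It compares arguments, not the length of their appendices.

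Table 1: The demand side of the proof.

| Step | Yao & Zhang (2026b) | This paper |
|---|---|---|
| Properness | Fenchel–Young duality, then a contradiction for improper policies (Lemmas 1 and 4, Proposition 1) | Sum (5) at $(c',V')=(c,0)$ |
| Existence of the value | Order lemma and Brouwer's theorem (Lemma 2, Proposition 2) | A bounded increasing sequence |
| Uniqueness of the value | A further argument from properness (Proposition 2) | Set $c'=c$ in (4) |
| Continuity of demand | The value is $C^1$, with a gradient formula (Proposition 3) | The value is unique and locally bounded |
| Monotonicity of demand | Convex potential, transferred to cost space (Propositions 3 and 4) | Add two copies of (7) |

Seven auxiliary results are replaced by one lemma and one proposition. The main saving is that demand already appears on the right side of (4), so it never has to be identified with a derivative of the value. We claim no novelty for the passage from Proposition 5 to Theorem 8.

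### The potential as a consequence

The regularity that the earlier proof establishes on the way can now be read off afterwards.

**Corollary 10 (Yao & Zhang, 2026a, Theorem 8).** *Suppose Assumptions 1 and 3 hold. Then $\Phi=q^\top V_*$ is convex and $C^1$ on $D$, with $\nabla\Phi=-x$. If every $H_s$ is $C^2$, then $\Phi$ is $C^2$ and the Jacobian of $x$ is symmetric negative semidefinite.*

*Proof.* By (7), $\Phi$ has a supporting affine function at every point, so it is convex. Using (7) in both directions and the continuity of $x$,

$$0\le\Phi(c')-\Phi(c)+\langle x(c),c'-c\rangle\le\langle x(c)-x(c'),c'-c\rangle=o(\|c'-c\|).$$

Thus $\nabla\Phi=-x$. Taking unit vectors for $q$ shows that $V_*$ is $C^1$. If every $H_s$ is $C^2$, then $\pi_*$ and $x$ are $C^1$, and $\nabla x=-\nabla^2\Phi$. ∎

Automatic properness (Yao & Zhang, 2026a, Theorem 5) also follows. Suppose $c\in D$ and an admissible policy satisfies $V=T_\pi(c,V)$. Then (2) gives $(P_\pi-I)V=B_\pi c+h_\pi\ge-T(c,0)>0$, and the summation in Lemma 4 shows that $\pi$ is proper.

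### The remaining use of Brouwer's theorem

Theorem 8(i) itself implies Brouwer's theorem for a simplex, so some argument of that strength is needed. Let $\Omega$ be the unit simplex, and let $f:\Omega\to\Omega$ be continuous. Take one state with one action, which terminates at once, and set $H(Q)=Q-1$ and $q=0$. Put $z(c)=c-f(c)+\mathbf 1\ge0$. All the assumptions hold, with coercivity vacuous. Testing (8) at $c=f(c^*)$ gives $-\|c^*-f(c^*)\|^2\ge0$, so $f(c^*)=c^*$.

## 4 Conclusions

Under reachability and strict stage negativity, the demand theory needed for PUME follows from the tangent inequality for convex $C^1$ surplus functions with gradients in the simplex. Evaluating it at zero gives properness. Comparing two values at the same cost gives uniqueness, and comparing them at different costs gives monotone demand. For continuous coercive supply, one application of Brouwer's theorem then yields an equilibrium, which is unique when supply is strictly monotone. The argument treats corner solutions, stochastic transitions, multiple segments and asymmetric supply without case distinctions.
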